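\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{LocalKMeans without Virtual Iterates:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LocalKMeans runs Lloyd's algorithm separately on $m$ machines and averages their centers once every $L$ steps. Vardhan, Zhu, Ghosh and Mazumdar (2025) bounded its misclustering error on sub-Gaussian mixtures by tracking how far the machines drift from a virtual average. We give a short, self-contained proof of their final error theorems, both for two symmetric clusters and for $K$ clusters. The only probabilistic ingredient is a spectral norm bound on the noise. Given that bound, a Lloyd step turns any moderately accurate labeling into one that already has the final accuracy, whether or not the step involves averaging. The proof is valid for all $K$ and in every dimension. It also gives a stronger conclusion: the error bound holds on every machine, at all times after the first round, with probability at least $1-2e^{-n}$, where $n$ is the number of points per machine.
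\end{abstract}

\section{Introduction}

When data is spread over many machines, communication is often more expensive than computation. A common remedy is to let each machine take several steps of an iterative method between synchronizations. \citet{vzgm} applied this remedy to the $K$-means algorithm of \citet{lloyd}. They showed that the resulting method, LocalKMeans, reaches a small misclustering error from the initial conditions that \citet{lz} require in the centralized setting, provided that the signal-to-noise ratio (SNR) is somewhat higher.

Their proof is long. It extends the contraction analysis of Lu and Zhou to a virtual average of the local iterates, bounds the drift from this average, compares all pairs of machines in a separate induction, and solves two-term recursions, first with high probability and then in expectation. In this paper we prove the same theorems with none of these steps. The error to be reached is inverse-polynomial in the SNR, and a single Lloyd step from reasonable centers attains such an error. It is therefore enough to show that the centers become reasonable and stay so.

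\textbf{Notation:} We write $[m]=\{1,\dots,m\}$. The symbol $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix. A random vector $\vw\in\R^d$ is $subG(\sigma^2)$ if $\E e^{\ip{u}{\vw}}\le e^{\sigma^2\norm{u}^2/2}$ for all $u\in\R^d$. In bounds quoted from \citet{vzgm}, $\exp(-x)$ stands for $ce^{-c'x}$ with unspecified constants $c,c'>0$.

\subsection{Statistical Model}\label{sec:setup}

The model is that of \citet{vzgm}. Machine $i\in[m]$ holds the points
\[
\vx_{i,j}=\theta_{z_{i,j}}+\vw_{i,j}\in\R^d,\qquad j\in[n].
\]
The centers $\theta_1,\dots,\theta_K$ are distinct, the true labels $z_{i,j}$ are fixed (or conditioned on), and the noise vectors are independent and $subG(\sigma^2)$ with $\sigma>0$. Throughout,
\[
D=\max\{d/n,1\},\qquad \Gamma=\min_{k\ne h}\norm{\theta_k-\theta_h}.
\]
Let $\hat z^{(t)}_{i,j}$ be the labels at time $t$ of Algorithm~\ref{alg}. For a nonempty $B\subseteq[m]$, let $A_B^{(t)}$ be the fraction of the $\abs{B}n$ points on the machines in $B$ for which $\hat z^{(t)}_{i,j}\neq z_{i,j}$. The local and global misclustering errors are $A_i^{(t)}=A_{\{i\}}^{(t)}$ and $A^{(t)}=A^{(t)}_{[m]}$.

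\begin{algorithm}[t]
\caption{LocalKMeans \citep{vzgm}}\label{alg}
\begin{algorithmic}
\STATE All machines start from the same centers $\hat\theta^{(0)}_1,\dots,\hat\theta^{(0)}_K$. These are either given directly or are the global cluster means of an initial labeling $\hat z^{(0)}$.
\FOR{$t=0,1,2,\dots$}
\STATE If $t>0$ and $L$ divides $t$, then for each $k$ all machines replace their $k$th center by the average of the $m$ local $k$th centers, weighted by the local cluster sizes.
\STATE Each machine $i$ sets $\hat z^{(t+1)}_{i,j}$ to the index of its center nearest to $\vx_{i,j}$, for all $j\in[n]$.
\STATE Each machine moves its $k$th center to the mean of its points now labeled $k$, for all $k\in[K]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties may be broken in any way, and the center of an empty cluster may be any vector. A size-weighted average of local means is a global mean. Hence at step $t\ge1$, machine $i$ classifies its points using the cluster means of $\hat z^{(t)}$ over its \emph{pool} of machines,
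\begin{equation}\label{eq:pool}
B(i,t)=\begin{cases}[m]&\text{if $L$ divides $t$},\\ \{i\}&\text{otherwise.}\end{cases}
\end{equation}

\textbf{Symmetric $2$-cluster case:} Here the labels are $\pm1$ and $\vx_{i,j}=z_{i,j}\theta^\star+\vw_{i,j}$, so $\Gamma=2\norm{\theta^\star}$. As in \citet[Appendix~C.2]{vzgm}, the algorithm estimates a single vector. At step $t\ge 0$, machine $i$ uses the centers $\pm\hat\theta$, where $\hat\theta$ is the mean of the vectors $\hat z^{(t)}_{i',j}\vx_{i',j}$ over $i'\in B(i,t)$ and $j\in[n]$. The SNR is
\[
r=\frac{\norm{\theta^\star}}{\sigma\sqrt{1+9d/(mn)}}.
\]

\textbf{$K$-cluster case:} Suppose that true cluster $k$ has $\nu_k^\star$ points, of which $\nu^\star_{k,i}\geq 1$ are on machine $i$. Put
\[
\alpha=\min_k\frac{\nu_k^\star}{mn}\le\frac1K,\qquad
\beta=\min_{i,k}\frac{\nu_{k,i}^\star}{\nu_k^\star}\le\frac1m,\qquad
\lambda=\max_{k,h}\frac{\norm{\theta_k-\theta_h}}{\Gamma},\qquad
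r_K=\frac{\Gamma}{\sigma}\sqrt{\frac{\alpha}{1+\frac{Kd}{mn}}}.
\]
The error of the initial centers is $\Lambda^{(0)}=\max_k\norm{\hat\theta_k^{(0)}-\theta_k}/\Gamma$. For an initial labeling, $G^{(0)}$ is the maximum over $k$ of two fractions: the mislabeled fraction of the points labeled $k$, and the mislabeled fraction of true cluster $k$.

\subsection{Main Contributions}

We reprove Theorems~2.5 and~3.4 of \citet{vzgm}. Under their hypotheses, the following bounds hold with probability at least $1-2e^{-n}$, for every $L\ge1$. The initialization may depend on the data.

\textbf{Symmetric $2$-clusters:} $A_i^{(t)}=\mathcal O(D/r^2)$ for all machines $i$ and all $t\ge1$ (Theorem~\ref{thm:2}).

\textbf{$K$-clusters:} $A_i^{(t)}=\mathcal O(\alpha KD/r_K^2)$ for all machines $i$ and all $t>L$ (Theorem~\ref{thm:k}). This is smaller by a factor $\alpha^2$ than the polynomial term of the earlier bound, which applied after more than $2\log(mn)+2L$ steps.

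\textbf{Proof Techniques:} We bound the spectral norm of the noise on every set of machines at once. By \eqref{eq:pool}, local steps and aggregation steps are then covered by one argument. \citet[Section~2]{vzgm} set aside a machine-by-machine analysis, chiefly because their initial conditions are only global. For two clusters this obstacle disappears when the common initial vector is rescaled. For $K$ clusters we allow some machines to fail in the first round. The spectral bound, applied to the set of failing machines, shows that they are too few to spoil the next aggregation.

\subsection{Related Works}

\textbf{Clustering with KMeans:} Our deterministic tools come from \citet{kk}. Their Lemma~5.2 bounds the mean noise of a subset by the spectral norm. The proof of their Theorem~5.4 counts misclassified points after projecting onto a space spanned by centers. \citet{as} simplified that analysis using the triangle and Markov inequalities. Lemmas~\ref{lem:labels} and~\ref{lem:centers} below are versions of these arguments. The initial conditions, the bound on a center in terms of $\lambda$ and the mislabeled fraction, and the decomposition of $\hat\theta$ in the symmetric case follow \citet{lz}. That paper and \citet{gz} obtain exponentially small errors for the centralized algorithm by finer arguments, which we do not need. The net argument in Lemma~\ref{lem:noise} is standard \citep[Section~4.4]{v}.

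\textbf{Unsupervised Distributed Learning:} \citet{dls} apply the guarantees of Awasthi and Sheffet on each device to analyze a different, one-shot algorithm. The only earlier analysis of LocalKMeans known to us is that of \citet{vzgm}, which adapts the virtual iterates used for local SGD \citep{stich}. What we add is the observation that the spectral tools suffice for LocalKMeans, together with the count of failing machines in Lemma~\ref{lem:first}.

\textbf{Organization.} Sections~\ref{sec:2} and~\ref{sec:k} state the results for two and for $K$ clusters and deduce the theorems of \citet{vzgm}. Appendix~\ref{app:tech} proves three technical lemmas, and Appendices~\ref{app:2} and~\ref{app:k} complete the proofs. The only outside result used is the standard bound on the size of a net of the sphere.

\section{LocalKMeans on $2$ symmetric clusters}\label{sec:2}

For $B\subseteq[m]$, let $W_B$ be the $\abs{B}n\times d$ matrix whose rows are the noise vectors on the machines in $B$. Here and in Section~\ref{sec:k} we work on the event
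\[
\cE=\left\{\norm{W_B}^2\le36\sigma^2(\abs{B}n+d)\ \text{ for every nonempty }B\subseteq[m]\right\}.
\]
If $n\ge\log m$, then $\cE$ has probability at least $1-2e^{-n}$ (Lemma~\ref{lem:noise}).

\begin{assumption}[Initialization]\label{ass:2}
$A^{(0)}\le\frac12-\frac6r$.
\end{assumption}

\begin{lemma}[Single-step progress]\label{lem:step2}
Let $t\ge0$, $i\in[m]$ and $B=B(i,t)$. On $\cE$,
\[
A_B^{(t)}\le\frac12-\frac{6\sigma}{\norm{\theta^\star}}\sqrt{1+\frac{d}{\abs{B}n}}
\qquad\Longrightarrow\qquad A_i^{(t+1)}\le\frac{576D}{r^2}.
\]
\end{lemma}

\paragraph{Proof Sketch} The vector $\hat\theta$ is $(1-2A_B^{(t)})\theta^\star$ plus noise. It may be very short, but the new labels depend only on its direction. After division by $1-2A_B^{(t)}$ it lies within $\Gamma/4$ of $\theta^\star$. A point is then mislabeled only if its noise has a component of size at least $\Gamma/4$ along $\hat\theta$, and on $\cE$ few points do.

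\medskip
For large $r$, the conclusion of the lemma implies its hypothesis at the next step.

\begin{theorem}[Final Error]\label{thm:2}
Suppose that Assumption~\ref{ass:2} holds, $n\ge\log m$ and $r\ge48\sqrt D$. With probability at least $1-2e^{-n}$,
\[
A_i^{(t)}\le\frac{576D}{r^2}\qquad\text{for all $i\in[m]$ and all $t\ge1$.}
\]
\end{theorem}

The proofs are in Appendix~\ref{app:2}.

\subsection{Comparison to the earlier bound}\label{sec:compare2}

Theorem~2.5 of \citet{vzgm} assumes Gaussian noise, $r>c\sqrt D$ and $n>c'\log m$ for sufficiently large constants $c,c'$, and
\[
A^{(0)}\le\frac12-\frac1{\sqrt{mn}}-\frac{2.56+\sqrt{\log r}}{r}.
\]
It states that for $L>1$, $q>0$ and $t\ge(\lceil q/\log2\rceil+2)(\lceil\log(mn)\rceil+L)$, with probability $1-\xi$,
\[
A^{(t)}=\mathcal O\left(\frac1\xi\left(\exp(-n)+\frac{D}{r^2}+\frac{e^{-qL}}{(mn)^q}+\exp(-r^2)\right)\right).
\]
For $c\ge e^{12}$ and $c'\geq1$ these hypotheses imply ours, because $2.56+\sqrt{12}>6$. Theorem~\ref{thm:2} then shows that, for every $\xi\in(0,1)$, with probability at least $1-\xi$,
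\begin{equation}\label{eq:xi}
\sup_{t\ge1}A^{(t)}\le\frac1\xi\left(2e^{-n}+\frac{576D}{r^2}\right).
\end{equation}
Indeed, if $\xi\ge2e^{-n}$ this is weaker than Theorem~\ref{thm:2}, and otherwise the right side exceeds $1$. This proves their theorem, and shows that its last two terms can be dropped.

\section{LocalKMeans on $K$ clusters}\label{sec:k}

We keep the initial condition of \citet{vzgm} and \citet{lz} unchanged.

\begin{assumption}[Initialization]\label{ass:k}
Either $\Lambda^{(0)}\le\frac12-\frac4{\sqrt{r_K}}$, or the initial centers are the means of a labeling with $G^{(0)}<\bigl(\frac12-\frac6{\sqrt{r_K}}\bigr)\frac1\lambda$.
\end{assumption}

Define an imbalance parameter $\kappa$ and a tolerance $a$ by
\[
\kappa=\frac{\lambda}{\beta m}\ge1,\qquad a=\frac{\alpha}{32\kappa}.
\]
Our SNR condition is
\begin{equation}\label{eq:snr}
r_K\ge500\,\kappa^{3/2}\sqrt{KD/\alpha}.
\end{equation}

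\begin{lemma}[Single-step progress]\label{lem:stepk}
Suppose that \eqref{eq:snr} holds. Let $t\ge1$, $i\in[m]$ and $B=B(i,t)$. On $\cE$,
\[
A_B^{(t)}\le2a\qquad\Longrightarrow\qquad A_i^{(t+1)}\le\frac{1152\,\alpha KD}{r_K^2}\le a.
\]
\end{lemma}

Assumption~\ref{ass:k} leaves a margin of only $4\Gamma/\sqrt{r_K}$. When $d/n$ is large, this can be less than the noise level $\sigma\sqrt{d/n}$ on a single machine. We therefore show only that the first step succeeds on most machines.

\begin{lemma}[First step]\label{lem:first}
Suppose that Assumption~\ref{ass:k} and \eqref{eq:snr} hold. On $\cE$, at most $am$ machines have $A_i^{(1)}>a$.
\end{lemma}

Whatever these machines do in the first round, they add at most $a$ to the global error, so the aggregation at time $L$ repairs them.

\begin{theorem}[Final Error]\label{thm:k}
Suppose that Assumption~\ref{ass:k} and \eqref{eq:snr} hold and $n\ge\log m$. With probability at least $1-2e^{-n}$,
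\[
A_i^{(t)}\le\frac{1152\,\alpha KD}{r_K^2}\qquad\text{for all $i\in[m]$ and all $t>L$.}
\]
\end{theorem}

The proofs are in Appendix~\ref{app:k}.

\subsection{Comparison to the earlier bound}

Theorem~3.4 of \citet{vzgm} requires Assumption~\ref{ass:k} and, for suitable constants,
\[
\lambda\le c_1,\quad \alpha\ge c_2\sqrt{\frac{K\log(mn)}{mn}},\quad \beta\ge\frac{c_3}m,\quad n\ge c_4\log m,\quad r_K\ge c_5\sqrt{\frac{KD}\alpha}.
\]
It states that for $q>0$ and $t\ge(q+2)(\lceil\log(mn)\rceil+L)$, with probability $1-\xi$,
\[
A^{(t)}=\mathcal O\left(\frac1\xi\left(\exp(-n)+\frac{KD}{\alpha r_K^2}+\frac{e^{-qL}}{(mn)^q}+\exp(-r_K^2)\right)\right).
\]
Given any $c_1$ and $c_3$, these hypotheses imply ours when $c_4\ge1$ and $c_5\ge500(c_1/c_3)^{3/2}$. The condition involving $c_2$ is not needed. Exactly as for \eqref{eq:xi}, Theorem~\ref{thm:k} gives, with probability at least $1-\xi$,
\[
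\sup_{t>L}A^{(t)}\le\frac1\xi\left(2e^{-n}+\frac{1152\,\alpha KD}{r_K^2}\right).
\]
Since $\alpha\le1$, their theorem follows. Our constants do not depend on $K$, $\alpha$ or $d/n$. We thus cover the whole range of their statement, whereas their proof treats $K$ and $d/n$ as bounded when it compares machines (see their Appendix~D.6).

\section{Conclusion}

The final error bounds for LocalKMeans follow from one spectral norm estimate and an induction showing that accurate labels stay accurate. Because the argument never accumulates error over local steps, $L$ affects only the time at which the $K$-cluster guarantee begins. Like the bounds of \citet{vzgm}, ours are polynomial in the SNR. We have not addressed when local steps preserve the exponential rate of the centralized algorithm.

\appendix

\section{Technical Lemmas}\label{app:tech}

\begin{lemma}[Noise]\label{lem:noise}
If $n\ge\log m$, then $\Pr[\cE]\ge1-2e^{-n}$.
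\end{lemma}

\begin{proof}
Fix $B$ of size $b\geq1$. The unit sphere of $\R^p$ has a $\frac14$-net with at most $9^p$ points \citep[Corollary~4.2.13]{v}. Let $u$ and $v$ range over such nets in $\R^{bn}$ and $\R^d$. Rounding the top singular vectors to the nets loses at most $\frac12\norm{W_B}$, so $\norm{W_B}\le2\max_{u,v}u^\top W_Bv$. By independence of the rows, each $u^\top W_Bv$ is $subG(\sigma^2)$, and so exceeds $3\sigma\sqrt{bn+d}$ with probability at most $e^{-9(bn+d)/2}$. Thus the bound for $B$ fails with probability at most $(9e^{-9/2})^{bn+d}\le e^{-2bn}$. There are at most $m^b\le e^{bn}$ sets of size $b$, and $\sum_{b\ge1}e^{-bn}\le2e^{-n}$.
\end{proof}

Everything from here on is deterministic, so all sets and centers may depend on the data.

\begin{lemma}[Error in Labels]\label{lem:labels}
Let $\epsilon>0$, and let $\mu_1,\dots,\mu_K$ satisfy $\norm{\mu_k-\theta_k}\le(\frac12-\epsilon)\Gamma$ for all $k$. Assigning each point to a nearest $\mu_k$ mislabels at most $K\norm{W_B}^2/(\epsilon\Gamma)^2$ of the points on the machines in $B$.
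\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the span of $\mu_1,\dots,\mu_K$. For a point $\vx=\theta_z+\vw$, put $\vx'=\theta_z+P\vw$. Since $\vx-\vx'$ is orthogonal to every $\mu_k$, the points $\vx$ and $\vx'$ have the same nearest centers. If $\norm{P\vw}<\epsilon\Gamma$, the triangle inequality gives $\norm{\vx'-\mu_z}<\Gamma/2<\norm{\vx'-\mu_k}$ for all $k\ne z$. Hence every mislabeled point has $\norm{P\vw}\ge\epsilon\Gamma$. Finally, $P$ has rank at most $K$, so
\[
\sum_{i\in B}\sum_{j\in[n]}\norm{P\vw_{i,j}}^2=\norm{W_BP}_F^2\le K\norm{W_B}^2.\qedhere
\]
\end{proof}

Take $B=\{i\}$ and $\epsilon=\frac14$, and note that $n+d\le2Dn$. On $\cE$, if each center used by machine $i$ at step $t$ is within $\Gamma/4$ of the corresponding true center, then
\begin{equation}\label{eq:quarter}
A_i^{(t+1)}\le\delta:=\frac{1152\,KD\sigma^2}{\Gamma^2}.
\end{equation}

\begin{lemma}[Error of Centers]\label{lem:centers}
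Let $S$ be a nonempty set of points on the machines in $B$, of which a fraction at most $g$ lie outside true cluster $k$. The mean of $S$ is within $g\lambda\Gamma+\norm{W_B}/\sqrt{\abs S}$ of $\theta_k$.
\end{lemma}

\begin{proof}
The mean minus $\theta_k$ equals $\frac1{\abs S}\sum_{(i,j)\in S}(\theta_{z_{i,j}}-\theta_k)+\frac1{\abs S}W_B^\top\mathbf 1_S$. The sum has at most $g\abs S$ nonzero terms, each of norm at most $\lambda\Gamma$, and the indicator vector $\mathbf 1_S$ has norm $\sqrt{\abs S}$.
\end{proof}

\section{Proofs for Section~\ref{sec:2}}\label{app:2}

\begin{proof}[Proof of Lemma~\ref{lem:step2}]
Let $N=\abs Bn$ and $\gamma=1-2A_B^{(t)}>0$, and let $\hat z\in\{\pm1\}^N$ list the labels on $B$ at time $t$. Machine $i$ uses the vector $\hat\theta=\gamma\theta^\star+W_B^\top\hat z/N$. By $\cE$ and the hypothesis,
\[
\norm{\hat\theta-\gamma\theta^\star}\le\frac{\norm{W_B}}{\sqrt N}\le6\sigma\sqrt{1+\frac dN}\le\frac{\gamma\norm{\theta^\star}}2=\frac{\gamma\Gamma}4.
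\]
So $\pm\hat\theta/\gamma$ are within $\Gamma/4$ of $\pm\theta^\star$. They give the same labels as $\pm\hat\theta$, namely the signs of $\ip{\vx_{i,j}}{\hat\theta}$. By \eqref{eq:quarter} with $K=2$, we get $A_i^{(t+1)}\le576D\sigma^2/\norm{\theta^\star}^2\le576D/r^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Work on $\cE$. At $t=0$ the pool is $[m]$, and the hypothesis of Lemma~\ref{lem:step2} follows from Assumption~\ref{ass:2} and the definition of $r$. This proves the bound at time $1$. If the bound holds at time $t$, then every pool $B$ has $A_B^{(t)}\le576D/r^2\le\frac14$. The threshold in Lemma~\ref{lem:step2} is at least $\frac12-6\sqrt{2D}/r>\frac14$, so the bound holds at time $t+1$.
\end{proof}

\section{Proofs for Section~\ref{sec:k}}\label{app:k}

\subsection{Single Step Progress}

\begin{proof}[Proof of Lemma~\ref{lem:stepk}]
From $\sigma^2/\Gamma^2\le\alpha/r_K^2$ and \eqref{eq:snr} we have $\delta\le1152\,\alpha KD/r_K^2\le a$. By \eqref{eq:quarter}, it remains to show that the cluster means over $B$ are within $\Gamma/4$ of the true centers.

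Let $N=\abs Bn$, and let $S$ be the set of points on $B$ labeled $k$ at time $t$. Each machine holds at least $\alpha\beta mn=32\lambda an$ points of true cluster $k$, and at most $2aN$ points on $B$ are mislabeled. Hence $\abs S\ge16\lambda aN$, and a fraction at most $1/(8\lambda)$ of $S$ is mislabeled. On $\cE$,
\[
\norm{W_B}^2\le72D\sigma^2N=\frac{\delta\Gamma^2N}{16K}\le\frac{a\Gamma^2N}{16}\le\frac{\Gamma^2\abs S}{256}.
\]
By Lemma~\ref{lem:centers}, the mean of $S$ is within $\Gamma/8+\Gamma/16<\Gamma/4$ of $\theta_k$.
\end{proof}

\subsection{The First Step}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Both alternatives in Assumption~\ref{ass:k} give $\Lambda^{(0)}\le\frac12-4/\sqrt{r_K}$. Indeed, under the second one $G^{(0)}<\frac12$, so each initial cluster has at least $\alpha mn/2$ points. Lemma~\ref{lem:centers} with $B=[m]$ then gives, as $r_K\geq500$,
\[
\Lambda^{(0)}\le\lambda G^{(0)}+\frac{6\sigma}\Gamma\sqrt{\frac{2(mn+d)}{\alpha mn}}\le\frac12-\frac6{\sqrt{r_K}}+\frac9{r_K}\le\frac12-\frac4{\sqrt{r_K}}.
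\]

Now let $B=\{i:A_i^{(1)}>a\}$, and suppose that $b=\abs B\ge1$. All machines start from the same centers, so Lemma~\ref{lem:labels} applies to $B$ with $\epsilon=4/\sqrt{r_K}$:
\[
abn\le\frac{36K\sigma^2(bn+d)\,r_K}{16\,\Gamma^2}.
\]
Put $y=Kd/n$. Substituting $a=\alpha/(32\kappa)$ and $\sigma^2/\Gamma^2=\alpha/\bigl(r_K^2(1+y/m)\bigr)$ gives
\[
b\le\frac{72\kappa}{r_K}\cdot\frac{Kb+y}{1+y/m}\le\frac b2+\frac{36\kappa\sqrt{ym}}{r_K}.
\]
The second inequality uses $1+y/m\ge2\sqrt{y/m}$, and also $r_K\ge144\kappa K$, which follows from \eqref{eq:snr} and $\alpha\le1/K$. Thus $b\le72\kappa\sqrt{ym}/r_K$. Since $b\ge1$ and $y\le KD$, condition \eqref{eq:snr} yields
\[
b\le b^2\le\frac{72^2\kappa^2KD}{r_K^2}\,m\le\Bigl(\frac{72}{500}\Bigr)^2\frac{\alpha m}\kappa\le am.\qedhere
\]
\end{proof}

\subsection{Final Statistical Error}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Work on $\cE$. For $1\le t<L$ the pool of machine $i$ is $\{i\}$. So by Lemma~\ref{lem:stepk}, a machine with $A_i^{(1)}\le a$ also has $A_i^{(L)}\le a$. By Lemma~\ref{lem:first} there are at most $am$ other machines, and therefore $A^{(L)}\le2a$. At $t=L$ every pool is $[m]$, so Lemma~\ref{lem:stepk} gives the claimed bound on all machines at time $L+1$. Whenever the bound holds on all machines, every pool has error at most $a$, and Lemma~\ref{lem:stepk} gives the bound at the next time.
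\end{proof}

\end{document}
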